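# Augmented Noise as a Catalyst: Which Distributions Can an Additive Flow Gaussianize?

Claude

*Autonomous unpublished manuscript*

## Abstract

An augmented normalizing flow takes in independent noise and must return it with the same law. Huang, Dinh and Courville proved that additive couplings are universal when this noise is a point mass. We determine what they can do with the Gaussian noise used in training. For dequantized data, finitely many Gaussian coordinates permit convergence to the prior exactly when the data has smaller Rényi entropy than the prior at every order. No other noise with finite Rényi entropies can do more. We also find the sharp number of coordinates needed near the threshold, and the rate at which the error decays when the criterion fails.

## 1 Introduction

Padding the data with extra coordinates is a common way to make an invertible model more expressive. The augmented normalizing flows (ANFs) of Huang et al. (2020) use two kinds of padding:

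1. a point mass, in their universality theorem for additive couplings;
2. standard Gaussian noise, in their experiments.

They leave open whether the theorem extends to non-degenerate noise.

In both settings, the noise has the same law at the input as in the target. Additive couplings preserve volume, so entropy removed from the data cannot be left in the noise. This suggests that non-degenerate noise is useless to an additive flow, and raises a question: *what is gained by borrowing noise that has to be returned unchanged?*

The noise turns out to act as a *catalyst*, in the sense of entanglement theory. Some densities in the plane cannot be Gaussianized by volume-preserving maps, but can be once two Gaussian coordinates are attached. Others need arbitrarily many coordinates. An exact catalyst is usually built for the transformation at hand, whereas here independent Gaussians serve for all of them.

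**Our contributions:** we show that additive universality holds precisely when the noise is singular (Theorem 1). For Gaussian noise, we characterize the reachable distributions by their Rényi entropies (Theorem 2). At distance $\delta$ from a non-degenerate threshold, the number of coordinates needed is asymptotic to an explicit constant times $1/\delta$, and no log-concave noise saves more than a factor of 8 (Theorem 3). Beyond the threshold, we compute the asymptotics of the smallest possible error (Theorem 4). Two autoencoding steps attain all of these limits.

## 2 Background

Let $q$ be a density on $\mathbb R^d$ with $\int q|\log q|<\infty$. Write $\gamma_k$ for the standard Gaussian density on $\mathbb R^k$ and $|A|$ for the volume of a set. The prior is $p=\mathcal N(0,\sigma^2I_d)$. Huang et al. take $\sigma=1$; varying $\sigma$ amounts to rescaling the data.

**1. Additive augmented flows.** One autoencoding step on $\mathbb R^d\times\mathbb R^k$ consists of the two maps
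$$(x,e)\mapsto(x,\ e+m^{\rm enc}(x)),\qquad (x,e)\mapsto(x+m^{\rm dec}(e),\ e).$$
An additive ANF composes finitely many steps. The conditioners $m$ come from any class of continuous networks that approximates continuous functions uniformly on compact sets.

**2. Rényi entropies.** For a density $f$ and $\alpha\in(0,\infty)$, let
$$Z_f(\alpha)=\int f^\alpha,\qquad h_\alpha(f)=\frac{\log Z_f(\alpha)}{1-\alpha},$$
with $h_1=h$ the Shannon entropy. As $\alpha\to\infty$, $h_\alpha(f)\to-\log\|f\|_\infty$. The *varentropy* $V(f)$ is the variance of $\log f(X)$ for $X\sim f$. We call $q$ a *rearrangement* of $p$ if $|\{q>t\}|=|\{p>t\}|$ for all $t>0$.

## 3 Transport with Returned Noise

A noise law $r$ on $\mathbb R^k$ **transports** $q$ if the images of $q\otimes r$ under some sequence of additive ANFs converge in distribution to $p\otimes r$. In these terms, Huang et al. proved that $\delta_0$ transports every $q$ satisfying their smoothness assumption.

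We measure failure by
$$\varepsilon(r)=\sup_{\eta>0}\ \inf\ \mathbb P\big(\|G(U)-U'\|>\eta\big).$$
The infimum is over additive ANFs $G$ and over couplings of $U\sim q\otimes r$ with $U'\sim p\otimes r$. Thus $r$ transports $q$ if and only if $\varepsilon(r)=0$. We abbreviate $\varepsilon_k=\varepsilon(\gamma_k)$.

For a probability measure $\mu$ whose absolutely continuous part has density $f$, put $T_\mu(t)=\int\min(f,t)$. Define
$$W(v)=T_p(e^{-v})-T_q(e^{-v}).$$
This function is bounded and continuous, and vanishes at $\pm\infty$. The inequality $W\ge0$ is the classical statement that $q$ *majorizes* $p$. The effect of noise is to smooth $W$.

**Proposition 1.** *Let $r_{\rm ac}$ be the density of the absolutely continuous part of $r$, and let $\rho$ be the image of $r_{\rm ac}(z)\,dz$ under $z\mapsto-\log r_{\rm ac}(z)$. Then*
$$\varepsilon(r)=\sup_{u\in\mathbb R}\big[-(W*\rho)(u)\big].$$
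*The value is the same if $G$ is restricted to two steps, or allowed to be any volume-preserving bijection.*

Our impossibility results therefore also cover the Hamiltonian trajectories that motivate ANFs. All proofs are in Appendix A.

**Theorem 1.**

*(a) A singular noise law transports every $q$.*

*(b) If $r$ is not singular and transports $q$, then $h(q)\le h(p)$. Conversely, if $q$ has bounded support and $h(q)<h(p)$, then some density on $\mathbb R$ transports $q$.*

*(c) Let $r$ be a density with $Z_r(\alpha)<\infty$ for all $\alpha>0$. If $r$ transports $q$, then either $q$ is a rearrangement of $p$, or*
$$h_\alpha(q)<h_\alpha(p)\quad\text{for every }\alpha\in(0,\infty).\tag{R}$$

## 4 Gaussian Noise as a Universal Catalyst

Our main result is a converse to Theorem 1(c).

**Theorem 2.**

*(a) Suppose that $q$ is not a rearrangement of $p$, and that $t\mapsto|\{q>t\}|-|\{p>t\}|$ changes sign finitely many times. Then $\gamma_k$ transports $q$ for some $k$ if and only if (R) holds.*

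*(b) For arbitrary $q$, if $\inf_{\alpha>0}\,[h_\alpha(p)-h_\alpha(q)]>0$, then $\gamma_k$ transports $q$ for all large $k$.*

*(c) If $q$ in (b) has bounded support, the same holds for $r^{\otimes k}$, where $r$ is any log-concave density that is not uniform on its support.*

The hypotheses of (a) hold for every density with finitely many values, so they cover uniformly dequantized images. For such data, if any noise with finite Rényi entropies works, then Gaussian noise works. The exception in (c) is needed: uniform noise makes $\rho$ a point mass, and so never helps.

The proof of (a) uses only that $p$ is bounded and that $Z_p$ is finite on $(0,\infty)$. It therefore applies also to any two finite probability vectors, viewed as histograms.

The mechanism is as follows. Each pair of Gaussian coordinates integrates $e^vW(v)$ once. Condition (R) says that this function has a positive Laplace transform. Its high-order integrals approximate that transform, and the main work is to control the orders near $0$ and $\infty$.

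### 4.1 The number of coordinates

Put
$$s=d\log\sigma,\qquad \Delta(\alpha)=h_\alpha(q)-h_\alpha(\gamma_d),\qquad s_*=\sup_{\alpha>0}\Delta(\alpha).$$
Then $h_\alpha(p)-h_\alpha(q)=s-\Delta(\alpha)$. Theorems 1(c) and 2(b) give a threshold for **every** $q$: some $\gamma_k$ transports $q$ if $s>s_*$, and none does if $s<s_*$. Let $k(\delta)$ be the least $k$ that works at $s=s_*+\delta$.

**Theorem 3.** *Suppose that $\Delta$ attains its supremum at $\alpha_*\in(0,\infty)$, is finite near $\alpha_*$, and has a strictly smaller supremum outside each neighborhood of $\alpha_*$. If $\Delta''(\alpha_*)<0$, then as $\delta\downarrow0$,*
$$k(\delta)\sim\frac{\alpha_*^2\,|\Delta''(\alpha_*)|}{\delta}.$$
*Moreover, every log-concave density that transports $q$ at $s=s_*+\delta$ has dimension at least $(\tfrac18-o(1))\,k(\delta)$.*

### 4.2 When the criterion fails

**Theorem 4.** *Let $q$ be bounded, with bounded support, and let $k\to\infty$.*

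*(a) If $h(q)>h(p)$, then $\varepsilon_k\sim\big(h(q)-h(p)\big)/\sqrt{\pi k}$.*

*(b) If $h(q)=h(p)$, then $k\varepsilon_k\to|V(q)-d/2|/\sqrt{2\pi e}$.*

*(c) If $h(q)<h(p)$, put $J(\alpha)=\frac12(\log\alpha+\frac1\alpha-1)$. Then, with $\inf\emptyset=\infty$,*
$$-\tfrac1k\log\varepsilon_k\ \longrightarrow\ \inf\{J(\alpha):h_\alpha(q)=h_\alpha(p)\}.$$

When the Shannon inequality is strict, the error is thus at most exponentially small. The remaining Rényi entropies set the exponent.

## 5 Related Work

**Flows.** Koehler et al. (2021) prove universality without padding, using affine couplings whose scales tend to zero. Lee et al. (2021) use Gaussian padding and well-conditioned affine couplings for a class of log-concave targets. Both constructions change volume. Draxler et al. (2024) use rearrangements to show that flows with constant Jacobian are not universal in KL divergence. These papers do not determine the effect of noise on volume-preserving transport.

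Proposition 1 is a tool assembled from familiar ideas: the orbit description of majorization (Ryff, 1965), approximate majorization (Horodecki et al., 2018), and approximation by permutations of cubes (Lax, 1971). Its four couplings store and then erase an index, as in Bennett (1973) and Koehler et al. (2021). Zhu et al. (2022) also approximate measure-preserving maps by additive couplings.

**Catalysis.** Jonathan and Plenio (1999) discovered catalytic majorization. Klimesh (2007) and Turgut (2007) characterized it for finite vectors by Rényi-type inequalities, with catalysts that depend on the pair. Aubrun and Nechita (2008) give a related description up to closure. The necessity argument in Theorem 1(c) is standard in this literature; for Gaussian quantum catalysts, see arXiv:2105.10850. Extremal Rényi differences like $s_*$ appear as catalytic costs in Brandão et al. (2015) and Viesti and Streltsov (2026).

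The closest result is that of Lipka-Bartosik and Skrzypczyk (2021). For finite systems satisfying the Rényi conditions, they show that $n$ copies of a fixed resource state catalyze *approximately*, with error $O(e^{-n^\kappa})$ for any $\kappa<1$. In our continuous setting the error is zero at a finite size, and we determine that size asymptotically. We also obtain the exact error exponent when Rényi conditions other than Shannon's fail.

The principle that repeated summation reveals the positivity of a generating function goes back to Laguerre and to Fekete and Pólya (1912). Theorem 2 develops a continuous form of it. The heavy-tailed smoothing in Theorem 1(b) follows an idea of Pomatto et al. (2020).

## 6 A Worked Example

Take $d=2$ and $\sigma=1$. Let $q$ spread half its mass uniformly on a set of area $\pi/2$, and half on a disjoint set of area $6\pi$. Then $W(v+\log2\pi)=e^{-v}F(v)$, where
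$$F(v)=M(v)-\min(e^v/2,\,1/4)-\min(e^v/2,\,3),$$
and $M(v)$ equals $e^v$ for $v\le0$ and $1+v$ for $v\ge0$.

**Without noise.** We have $F(\log6)/6<-0.076$. By the lower bound in Proposition 1, volume-preserving maps of the plane must misplace more than 7% of the mass.

**With two coordinates.** For $\gamma_2$, the measure $\rho$ is a shifted exponential law. Transport therefore requires $\int_{-\infty}^uF\ge0$ for all $u$. This holds for $u\le0$, where $F\ge0$. For $u\ge\log6$, the integral equals
$$\tfrac12\big(u-\tfrac94\big)^2+3\log6-\tfrac14\log2-\tfrac{153}{32}>0.42.$$
On $[0,\log6]$, $F$ is concave and starts positive, so its primitive is smallest at an endpoint. Hence $\varepsilon_2=0$.

**Near the threshold.** Here $\Delta(0+)=-\infty$ and $\Delta(1)=\frac12\log3-1>-\log2=\Delta(\infty)$. The supremum is therefore attained at a finite order, and by Theorem 1(c) no $k$ works at $s=s_*$. Each $\varepsilon_k$ is continuous in $s$, so $k(\delta)\to\infty$. No function of $d$ bounds the number of coordinates needed.

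## 7 Conclusion

Gaussian noise that is returned unchanged enlarges the reach of additive flows from majorization to a comparison of Rényi entropies. Like the theorem of Huang et al., our results concern convergence in distribution. They give no bound on likelihood or on the conditioning of the networks. At the threshold $s=s_*$ itself, we leave undecided those densities that satisfy (R) but whose level-set volumes cross those of $p$ infinitely often.

## A Proofs

### A.1 Reduction to one variable

*Proof of Proposition 1.* Let $\mu=q\otimes r$ and $\nu=p\otimes r$. By Fubini,
$$T_\nu(e^{-u})-T_\mu(e^{-u})=(W*\rho)(u).$$
With $S=1-T$, the claimed value is therefore $\varepsilon=\sup_{t>0}[S_\nu(t)-S_\mu(t)]\ge0$. We have
$$S_\mu(t)=\sup_{0\le\phi\le1}\Big(\int\phi\,d\mu-t\int\phi\Big).\tag{1}$$
The optimal $\phi$ is the indicator of the set where the density exceeds $t$, together with a null set carrying the singular part. By approximation, compactly supported Lipschitz functions give the same supremum.

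*Lower bound.* Let $G$ preserve volume, and let $\phi$ be such a function, with Lipschitz constant $L$. Applying (1) to $\phi\circ G$ gives
$$\int\phi\,d\nu-t\int\phi\ \le\ S_\mu(t)+L\eta+\mathbb P(\|G(U)-U'\|>\eta).$$
Take the infimum over $G$ and the coupling, let $\eta\to0$, and then take the supremum over $\phi$ and $t$. This yields $\varepsilon(r)\ge\varepsilon$.

*Upper bound: discretization.* Fix $\eta>0$. Average $\nu$ over a dyadic grid of cubes of diameter at most $\eta$. The resulting law $\bar\nu$ has a density bounded by some $t_0$, and $S_{\bar\nu}\le S_\nu$ by (1).

Tile a large box by finer dyadic cubes $Q_i$ of volume $\omega$. Put $a_i=\mu(Q_i)$ and $b_i=\bar\nu(Q_i)$. As the box grows and the cubes shrink, $\sum_i(a_i-t\omega)_+$ increases to $S_\mu(t)$. The convergence is uniform on $[0,t_0]$ by Dini's theorem. The corresponding sum for $b$ is at most $S_\nu(t)$, and vanishes for $t\ge t_0$. We can therefore arrange that $\sum_i b_i\ge1-\eta$ and
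$$\sum_i(b_i-\tau)_+\le\sum_i(a_i-\tau)_++\varepsilon+\eta\qquad\text{for all }\tau\ge0.$$

The sum of the $j$ largest entries of $a$ is $\min_{\tau\ge0}[j\tau+\sum_i(a_i-\tau)_+]$. Each such sum for $b$ thus exceeds that for $a$ by at most $\varepsilon+\eta$. Let $P$ range over doubly stochastic matrices, and let $\downarrow$ denote decreasing order. The minimax theorem and summation by parts give
$$\min_P\sum_i\big(b_i-(Pa)_i\big)_+\le\max_{0\le\phi_i\le1}\langle\phi^\downarrow,\,b^\downarrow-a^\downarrow\rangle\le\varepsilon+\eta.$$

*Rounding to a permutation.* By Birkhoff's theorem, an optimal $P$ is the mean of a random permutation matrix. Subdivide all the $Q_i$ in the same way into small cubes $Q_{i,l}$. For each $l$, draw an independent copy $\pi_l$ of the permutation, and translate $Q_{i,l}$ to $Q_{\pi_l(i),l}$.

The mass $c_i$ arriving in $Q_i$ has mean $(Pa)_i$ and variance at most $\max_{j,l}\mu(Q_{j,l})$. This tends to zero under subdivision, since $\mu$ has no atoms. Some realization therefore has $\sum_i\min(b_i,c_i)\ge1-\varepsilon-3\eta$. For any map $G$ that agrees with it on the box, there is a coupling with $\mathbb P(\|G(U)-U'\|>2\eta)\le\varepsilon+3\eta$.

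*Realization in two steps.* Relabel the small cubes as $A_i\times B_j$, with corners $(x_i,z_j)$, and write the permutation as $(i,j)\mapsto(i',j')$. Choose vectors $\zeta_i\in\mathbb R^k$ so that the sets $B_j+\zeta_i$ are pairwise disjoint. Likewise choose $\xi_j\in\mathbb R^d$ so that the sets $A_i+\xi_j$ are pairwise disjoint. Apply four couplings:

1. Read $i$ from $x$, and add $\zeta_i$ to $e$.
2. Read $(i,j)$ from $e$, and add $x_{i'}-x_i+\xi_{j'}$ to $x$.
3. Read $(i',j')$, and hence $(i,j)$, from $x$, and add $z_{j'}-z_j-\zeta_i$ to $e$.
4. Read $j'$ from $e$, and subtract $\xi_{j'}$ from $x$.

These realize the permutation with bounded Borel conditioners. By Lusin's theorem, networks approximate each conditioner in probability under the law of its input. Replace the conditioners from last to first. At each replacement the later layers are already continuous, so the output changes arbitrarily little in probability. Letting $\eta\to0$ finishes the proof. ∎

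### A.2 Three lemmas

Define
$$M_f(v)=\int\min(e^vf,1),\qquad D=M_p-M_q=e^vW,\qquad\Lambda(\alpha)=\int D(v)e^{-\alpha v}\,dv.$$

**Lemma 1.** *The function $W$ is integrable, and $\Lambda(1)=h(p)-h(q)$. For $\alpha\ne1$,*
$$\Lambda(\alpha)=\frac{Z_p(\alpha)-Z_q(\alpha)}{\alpha(1-\alpha)}\in[-\infty,\infty],$$
*with absolute convergence when $Z_q(\alpha)<\infty$. In particular, $\Lambda(\alpha)$ has the sign of $h_\alpha(p)-h_\alpha(q)$.*

*Proof.* For $y\ge0$,
$$\int e^{(1-\alpha)v}\min(y,e^{-v})\,dv=\frac{y^\alpha}{\alpha(1-\alpha)}\qquad(0<\alpha<1),$$
$$\int e^{(1-\alpha)v}(y-e^{-v})_+\,dv=\frac{y^\alpha}{\alpha(\alpha-1)}\qquad(\alpha>1).$$
Apply Tonelli's theorem, using $T_p-T_q=S_q-S_p$ in the second case.

For $\alpha=1$, let $\theta(v)=\min(1,e^{-v})$. Then
$$T_f(e^{-v})-\theta(v)=\int f\,[\theta(v+\log f)-\theta(v)]\,dx.$$
For fixed $x$, the bracket has constant sign and integrates in $v$ to $-\log f(x)$. ∎

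The next lemma locates the orders at which a smoothed function can remain negative.

**Lemma 2.** *Let $F$ be locally integrable and nonnegative on $(-\infty,b]$, with positive integral there. Assume $\int F_-e^{-av}dv<\infty$ for all $a>0$. Let $0\le\alpha_j\to\alpha\in[0,\infty]$, and let*
$$\mathbf 1_{v\le b}\le w_j(v)\le e^{-\alpha_j(v-b)},$$
*with $w_j(v)\to e^{-\alpha(v-b)}$ pointwise if $\alpha<\infty$. Suppose $\int Fw_j<0$ for every $j$. Then $\alpha<\infty$. If moreover $\alpha>0$ or $F_-$ is integrable, then $\int Fe^{-\alpha v}dv\le0$.*

*Proof.* If $\alpha=\infty$, then $\int F_-w_j\to0$, while $\int F_+w_j\ge\int_{-\infty}^bF>0$. This is a contradiction. For the second claim, apply Fatou's lemma to $F_+$ and dominated convergence to $F_-$. ∎

For Gaussian noise, $\rho$ is a translate of the Gamma law with density
$$g_k(u)=\frac{u^ne^{-u}}{\Gamma(n+1)}\mathbf 1_{u>0},\qquad n=\frac k2-1.$$
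Since $g_{k+1}=g_k*g_1$, the sequence $\varepsilon_k$ is nonincreasing. From now on take $k\ge4$. By Proposition 1, $\varepsilon_k=0$ if and only if
$$\int D(v)(u-v)_+^n\,dv\ge0\quad\text{for all }u.\tag{2}$$
If $D\ge0$ on $(-\infty,b]$, only $u>b$ can violate (2). For $u>b$, put $\alpha=n/(u-b)$. The kernel in (2) is then a positive multiple of
$$w_{n,\alpha}(v)=\Big(1-\frac{\alpha(v-b)}n\Big)_+^n.$$
For all real $y$,
$$0\le e^{-y}-(1-y/n)_+^n\le y^2e^{-y}/n.\tag{3}$$
The upper bound is trivial for $|y|>n$. Otherwise it follows from $e^y(1-y/n)^n\ge(1-y^2/n^2)^n\ge1-y^2/n$. These kernels therefore satisfy the hypotheses of Lemma 2 as $n\to\infty$.

**Lemma 3.** *Suppose that $h_\alpha(p)-h_\alpha(q)$ has a positive lower limit both as $\alpha\to0$ and as $\alpha\to\infty$. Put $b=-\log\|p\|_\infty$. Then $D\ge0$ on $(-\infty,b]$ and $D(b)>0$. If $n_j\to\infty$ and $\int Dw_{n_j,\alpha_j}<0$, then every limit point $\alpha$ of $(\alpha_j)$ in $[0,\infty]$ lies in $(0,\infty)$ and satisfies $\Lambda(\alpha)\le0$.*

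*Proof.* For $v\le b$ we have $W(v)=S_q(e^{-v})\ge0$. The hypothesis at infinity gives $\|q\|_\infty>\|p\|_\infty$, so $W(b)>0$. The hypothesis at zero makes $Z_q$ finite on $(0,1]$, so $D_-$ has a finite transform at every positive order. By Lemma 2, it remains only to exclude $\alpha_j\to0$.

For $\alpha<1$, put
$$\widehat M_f(\alpha)=\int M_f(v)e^{-\alpha(v-b)}dv=\frac{e^{\alpha b}Z_f(\alpha)}{\alpha(1-\alpha)}.$$
By (3),
$$\int Dw_{n,\alpha}\ge\widehat M_p(\alpha)-\frac{\alpha^2}n\widehat M_p''(\alpha)-\widehat M_q(\alpha).$$
Since $Z_p(\alpha)=(2\pi\sigma^2)^{d(1-\alpha)/2}\alpha^{-d/2}$, the ratio $\alpha^2\widehat M_p''/\widehat M_p$ is bounded near zero. By hypothesis, $\widehat M_q/\widehat M_p$ stays below a constant smaller than 1 near zero. The right side is thus positive for small $\alpha$ and large $n$. ∎

### A.3 Which noise transports which data

*Proof of Theorem 1.* (a) Here $\rho=0$, and Proposition 1 applies.

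(b) Integrating $W*\rho\ge0$ gives $(h(p)-h(q))\rho(\mathbb R)\ge0$, and $\rho(\mathbb R)>0$.

For the converse, let $c_\lambda$ be the Cauchy density of scale $\lambda$. Choose the decreasing function $r$ on $(0,\infty)$ with
$$|\{-\log r\le u\}|=\int_{-\infty}^ue^vc_\lambda(v)\,dv.$$
It is a probability density, and its $\rho$ has density $c_\lambda$. The ratio $c_\lambda(u-v)/c_\lambda(u)$ lies between $(1+|v|/\lambda)^{-2}$ and $(1+|v|/\lambda)^2$. Hence, for every $u$,
$$\frac{(W*c_\lambda)(u)}{c_\lambda(u)}\ge\int W_+(1+|v|/\lambda)^{-2}dv-\int W_-(1+|v|/\lambda)^2dv.$$
The function $W_-$ vanishes on a left half-line and is at most $|\{q>0\}|\,e^{-v}$. So the right side tends to $\int W>0$ as $\lambda\to\infty$.

(c) By Tonelli's theorem,
$$\int e^{(1-\alpha)u}(W*\rho)(u)\,du=\Lambda(\alpha)Z_r(\alpha).\tag{4}$$
As $W*\rho\ge0$, either $\Lambda>0$ everywhere or $\Lambda\equiv0$. The first alternative is (R). In the second, uniqueness of the Laplace transform gives $W\equiv0$. The right derivative of $T_f$ at $t$ is $|\{f>t\}|$, so $q$ is a rearrangement of $p$. ∎

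*Proof of Theorem 2(a).* Necessity is Theorem 1(c). Assume (R), so that $\Lambda>0$. The crossing hypothesis makes $T_p-T_q$ piecewise monotone, so $D$ has finitely many sign changes.

*The left end.* We first find $b$ such that $D$ is nonnegative, and not identically zero, on $(-\infty,b]$. If $\|q\|_\infty>\|p\|_\infty$, take $b=-\log\|p\|_\infty$. Otherwise $D$ vanishes on a left half-line. Choose $b$ so that $D$ has one sign on $(-\infty,b]$ and is not identically zero there. As $\alpha\to\infty$, the contribution of $(b,\infty)$ to $e^{\alpha b}\Lambda(\alpha)$ tends to zero. The remaining contribution has modulus at least $\int_{-\infty}^b|D|$. Since $\Lambda>0$, the sign is positive.

*The right end.* Let $D_0=D$ and $D_{i+1}(u)=\int_{-\infty}^uD_i$. Each $D_i$ satisfies $|D_i(v)|\le e^v$ and has finitely many sign changes. Each inherits the property of $b$, and has transform $\alpha^{-i}\Lambda(\alpha)>0$. Since $D_i$ eventually has one sign, letting $\alpha\downarrow0$ gives $\int D_i\in[0,\infty]$. In particular, its negative part is integrable.

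If $\int D_i=0$, then $D_{i+1}$ vanishes at both infinities. By the mean value theorem, it then has strictly fewer sign changes than $D_i$. This cannot continue forever, so $\int D_i>0$ for some $i$.

*Conclusion.* Fix this $i$. For $n>i$, integration by parts shows that the integral in (2) is a positive multiple of $\int D_i(v)(u-v)_+^{n-i}dv$. Suppose (2) failed for arbitrarily large $n$. Along a subsequence, Lemma 2 with $F=D_i$ would give $\alpha\in[0,\infty)$ with $\int D_ie^{-\alpha v}dv\le0$. We have shown that all these integrals are positive. ∎

*Proof of Theorem 2(b).* If (2) failed for arbitrarily large $n$, Lemma 3 would give an order with $\Lambda(\alpha)\le0$, contrary to the hypothesis. ∎

*Proof of Theorem 2(c).* Let $N_k(u)=|\{r^{\otimes k}\ge e^{-u}\}|$. This function is nondecreasing and has polynomial growth. It is log-concave by the Brunn–Minkowski inequality. By Fubini,
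$$e^u(W*\rho)(u)=\int D'(v)N_k(u-v)\,dv.\tag{5}$$

We apply Lemma 2 to $F=D'$, with $b=-\log\|p\|_\infty$. For $v<b$ we have $D'=e^v-M_q'\ge0$, and $\int_{-\infty}^bD'=D(b)>0$ by Lemma 3. The negative part of $D'$ is at most $M_q'$, whose integral is $|\{q>0\}|<\infty$. The transform of $D'$ is $\alpha\Lambda(\alpha)>0$ for $\alpha>0$, and is $+\infty$ at $\alpha=0$.

Suppose (5) is negative at $(k_j,u_j)$, with $k_j\to\infty$. Then $u_j-b$ is interior to $\{N_{k_j}>0\}$. Let $\alpha_j\ge0$ be a supergradient of $\log N_{k_j}$ there, and put
$$w_j(v)=N_{k_j}(u_j-v)/N_{k_j}(u_j-b).$$
These functions obey the two bounds in Lemma 2. Pass to a subsequence with $\alpha_j\to\alpha$. To reach a contradiction, it suffices to prove pointwise convergence when $\alpha<\infty$.

For $a>0$, the function $N_k(u)e^{-au}$ is proportional to the density of a sum of independent variables: one exponential of rate $a$, and $k$ copies of $-\log r(Y)$ with $Y\sim r^a/Z_r(a)$. Let $\tau(a)$ be the mean of each copy. Then $\tau'(a)=-\operatorname{Var}\log r(Y)<0$, because $r$ is not uniform.

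Any mode of a unimodal law is within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951). So every point at which $\log N_k$ has supergradient $a$ equals $k\tau(a)+O(\sqrt k)$. The slope of $\log N_k$ therefore needs an interval of length of order $k$ to pass between two fixed positive values. On intervals of bounded length around $u_j-b$, it must converge uniformly to $\alpha$. This gives $w_j(v)\to e^{-\alpha(v-b)}$. ∎

### A.4 The asymptotics

*Proof of Theorem 3.* Write $D^s$ and $\Lambda^s$ to show the dependence on $s$, and put $\kappa=|\Delta''(\alpha_*)|$. Since $T_p(t)=T_{\gamma_d}(e^st)$, the function $D^s$ increases with $s$. Fix the $b$ of Lemma 3 for $s=s_*$. By Lemma 1, near $(\alpha_*,s_*)$,
$$L_s(\alpha):=e^{\alpha b}\Lambda^s(\alpha)=B(\alpha,s)\,(s-\Delta(\alpha)),\tag{6}$$
where
$$B(\alpha,s)=e^{\alpha b}\alpha^{-1}Z_q(\alpha)\,\psi\big((1-\alpha)(s-\Delta(\alpha))\big),\qquad\psi(y)=\frac{e^y-1}y.$$
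The function $B$ is smooth and positive. With $B_*=B(\alpha_*,s_*)$, we have $L_{s_*}''(\alpha_*)=B_*\kappa$.

Let $\delta_j\to0$ and $k_j\delta_j\to c\in(0,\infty)$. Put $s_j=s_*+\delta_j$ and $n_j=k_j/2-1$. For any $\alpha_j\to\alpha_*$,
$$n_j\int D^{s_j}w_{n_j,\alpha_j}=n_jL_{s_j}(\alpha_j)-\tfrac12\alpha_*^2B_*\kappa+o(1).\tag{7}$$
This follows from $n[e^{-y}-(1-y/n)_+^n]\to y^2e^{-y}/2$ and dominated convergence. The domination comes from (3), from $D^{s_*}\le D^{s_j}\le D^{s_*+1}$, and from absolute convergence of the transforms near $\alpha_*$.

If $c<\alpha_*^2\kappa$, take $\alpha_j=\alpha_*$. Then (7) tends to $\frac12B_*(c-\alpha_*^2\kappa)<0$, so transport fails for large $j$.

If $c>\alpha_*^2\kappa$, suppose that (2) fails along a subsequence. It then fails at the same points for $D^{s_*}$, so Lemma 3 forces $\alpha_j\to\alpha_*$. But $s_j-\Delta(\alpha_j)\ge\delta_j$, so the lower limit of (7) is at least $\frac12B_*(c-\alpha_*^2\kappa)>0$. This is a contradiction. Monotonicity in $k$ now gives the asymptotics of $k(\delta)$.

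For the last claim, we use that a log-concave density on $\mathbb R^k$ has varentropy at most $k$ (Fradelizi et al., 2016). Applied to $r^\alpha/Z_r(\alpha)$, this gives $(\log Z_r)''(\alpha)\le k/\alpha^2$. If $r$ transports $q$, then by (4), $\Lambda^sZ_r$ is the Laplace transform of a nonnegative function, and so is log-convex. Therefore
$$k\ge-\alpha^2(\log\Lambda^s)''(\alpha).$$
Evaluate this at $\alpha=\alpha_*+\sqrt{6\delta/\kappa}$. There $f=s-\Delta$ satisfies $f\sim4\delta$, $(f')^2\sim6\kappa\delta$ and $f''\to\kappa$. By (6),
$$(\log\Lambda^s)''=\frac{f''}f-\frac{(f')^2}{f^2}+O(1)=-(1+o(1))\frac{\kappa}{8\delta}.\qquad∎$$

*Proof of Theorem 4.* Under the hypotheses, $\Lambda$ converges absolutely and is analytic on $\operatorname{Re}\alpha>0$. Put $\tau=\sqrt{k/2}$. Fourier inversion for the Gamma law gives, uniformly in $t$,
$$\tau g_k(k/2+\tau t)\to\gamma_1(t),\qquad\tau^2g_k'(k/2+\tau t)\to\gamma_1'(t).$$

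(a) Since $W$ is integrable, $\tau(W*g_k)(k/2+\tau t)\to\Lambda(1)\gamma_1(t)$ uniformly. Apply Proposition 1 and Lemma 1.

(b) Now $\int W=0$, so $H(u)=\int_{-\infty}^uW$ decays exponentially at both ends. The derivative of $h_\alpha(f)$ at $\alpha=1$ is $-V(f)/2$, and $V(p)=d/2$. Hence
$$\int H=-\int vW(v)\,dv=\Lambda'(1)=\tfrac12\big(V(q)-d/2\big).$$
As $W*g_k=H*g_k'$, we get $\tau^2(W*g_k)(k/2+\tau t)\to\Lambda'(1)\gamma_1'(t)$ uniformly. The extreme values of $\gamma_1'$ are $\pm(2\pi e)^{-1/2}$, which gives the claim.

(c) Let $F_{k,\alpha}$ be the convolution of $D(v)e^{-\alpha v}$ with the density $\alpha g_k(\alpha v)$. Then
$$(W*g_k)(u)=\alpha^{-k/2}e^{-(1-\alpha)u}F_{k,\alpha}(u).\tag{8}$$
For fixed $\alpha$, the functions $F_{k,\alpha}$ are uniformly bounded. The prefactor equals $e^{-kJ(\alpha)}$ at $u=k/(2\alpha)$.

*Upper bound on the error.* Take $\alpha_1<1<\alpha_2$ with $\Lambda>0$ on $[\alpha_1,\alpha_2]$. By (3) with $b=0$, we have $\int Dw_{n,\alpha}=\Lambda(\alpha)+O(1/n)$ uniformly on that interval. So for large $k$, $W*g_k$ is positive on $[n/\alpha_2,\,n/\alpha_1]$. Use (8) with $\alpha_1$ to the right of this range, and with $\alpha_2$ to its left. This gives
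$$\varepsilon_k\le C\exp\big(-k\min\{J(\alpha_1),J(\alpha_2)\}\big).$$
Move $\alpha_1$ and $\alpha_2$ outward to the nearest zeros of $\Lambda$, or towards $0$ or $\infty$ on a side with no zero. Since $J$ increases to infinity on both sides of 1, this is the required bound.

*Lower bound on the error.* Let $\Lambda(\alpha)=0$, write $F=F_{k,\alpha}$, and fix $\eta>0$. The function $|D(v)|e^{-\alpha v}$ has exponential moments on both sides. Chernoff's bound therefore gives $c>0$ such that the integral of $|F|$ outside the window $|u-k/(2\alpha)|\le\eta k$ is $O(e^{-ck})$.

Since $\Lambda$ is analytic and not identically zero, we can choose a real $\xi$ with
$$\Lambda(\alpha+i\xi)\ne0,\qquad\tfrac14\log(1+\xi^2/\alpha^2)<\min(c,\eta).$$
We have $\int F=0$, and the $L^1$ norm of $F$ bounds its Fourier transform. Thus
$$\int F_-=\tfrac12\int|F|\ \ge\ \tfrac12|\Lambda(\alpha+i\xi)|\,(1+\xi^2/\alpha^2)^{-k/4}.$$
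For large $k$, it follows that $F(u)\le-e^{-\eta k}$ somewhere in the window. By (8),
$$\varepsilon_k\ge\exp\big(-k[J(\alpha)+\eta+|1-\alpha|\eta]\big).$$
Letting $\eta\to0$ completes the proof. ∎
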